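# The Peano property of Lur'e systems with feedthrough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We say that a linear control system has the *Peano property* if its feedback connection with every bounded, possibly time-varying, Carathéodory nonlinearity has a solution for every input and initial state. Systems without feedthrough have this property, and we ask which others do. If the transfer function has at least two rows that are linearly independent over the reals, the answer is a rank condition: a system with non-zero feedthrough has the Peano property if, and only if, its strictly proper part depends on at most one linear combination of the inputs. When the condition fails, we construct an arbitrarily small, continuous, time-varying nonlinearity for which the unforced loop has no solution from a prescribed initial state. The rank condition is sufficient for any number of outputs, without injectivity or convexity assumptions on the output equation. For single-output systems it is not necessary. For these we give partial results, including a characterisation when the strictly proper part has relative degree two.

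**Keywords.** Brouwer degree, dither, existence of solutions, feedthrough, Lur'e systems, Markov parameters, non-convex differential inclusions

**MSC (2020).** 34A09, 34A12, 34A60, 93B52, 93C10.

## 1 Introduction

A Lur'e system consists of a linear system in feedback with a static nonlinearity. Absolute stability theory seeks conditions on the linear part which give stability for a whole class of nonlinearities. We pose the question of *existence* of solutions in the same spirit, for the system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bf(t,y(t))+B_{\rm e}v(t),\qquad x(t_0)=x^0,\\
y(t)&=Cx(t)+Df(t,y(t))+D_{\rm e}v(t).
\end{aligned}\tag{1.1}
$$

Here $x(t)\in\mathbb R^n$, the input $v$ is measurable and locally bounded, and $f:\mathbb R_+\times\mathbb R^p\to\mathbb R^m$ is a Carathéodory function.

Let $f$ be bounded. If $D=0$, then (1.1) has a solution by Carathéodory's version of Peano's theorem. If $D\ne0$, then Brouwer's theorem shows that the output equation can still be solved for $y$, whatever the time, state and input. This suggests the following question.

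> For which $(A,B,C,D)$ does (1.1) have a solution for every bounded Carathéodory function $f$ and all $v$, $t_0$ and $x^0$?

The closest earlier work is that of Guiver and Logemann [9], which subsumes the well-posedness results of [13, 15]. They study the maps $F_t(\xi):=\xi-Df(t,\xi)$. Under growth and solvability assumptions which hold for every bounded $f$, they prove existence if $F_t$ is locally injective [9, Theorem 4.1] or, more generally, if the sets $f(t,F_t^{-1}(\xi))$ are convex [9, Theorem 4.10]. In their example of non-existence, the output equation itself has no solution.

Other existence theorems for implicit differential equations require the solution set of the algebraic equation to be thin: zero-dimensional in the fixed point index approach of Bielawski and Górniewicz [2], or without interior points for the scalar equations of Ricceri [12] and Cubiotti [6]. Non-convex inclusions of monotone type are treated in [4, 8]. All these results restrict the nonlinearity. We know of no earlier treatment of the question above.

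The answer involves the Markov parameters $M_j:=CA^{j-1}B$, through the integers

$$
m_*:=\operatorname{rank}(M_1^\top,\dots,M_n^\top),\qquad p_*:=\operatorname{rank}(D,M_1,\dots,M_n).
$$

Our main result, Theorem 4.1, states that **if $p_*\ge2$, then solutions always exist if, and only if, $D=0$ or $m_*\le1$**. The sufficiency proof also removes the convexity assumption from the existence theorem of [9] for single-input single-output systems. The necessity proof gives a counterexample for *every* system with $D\ne0$ and $m_*,p_*\ge2$, inside an arbitrarily narrow sector.

Single-output systems with $m_*\ge2$ behave differently, and signs matter as well as ranks. Theorem 5.1 gives one condition for existence and one for non-existence. Together they settle the case $M_1=0\ne M_2$, but they do not cover all single-output systems.

Section 2 contains a selection lemma, and Section 3 gives definitions and an example. The main result is proved in Section 4, and Section 5 treats single-output systems. Two lemmas are proved in the Appendix.

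## 2 Preliminaries

We write $|E|$ for Lebesgue measure, $\mathbb B$ for the closed unit ball of $\mathbb R^p$, $*$ for convolution on $\mathbb R_+$, and $\operatorname{sat}_\gamma$ for the projection of $\mathbb R$ onto $[-\gamma,\gamma]$. We set $\operatorname{sgn}0=0$. A Carathéodory function is measurable in $t$ and jointly continuous in its other arguments. The letter $c$ denotes positive constants which may change from line to line.

We use four standard facts.

**(P1)** The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function.

**(P2)** Let $\Phi:[0,T]\times\mathbb R^n\rightrightarrows\mathbb R^n$ have non-empty compact convex values and be upper semicontinuous in $x$. Suppose that each $\Phi(\cdot,x)$ has a measurable selection and that $\Phi$ is bounded by $\varphi(t)(1+\|x\|)$, with $\varphi\in L^1$. Then every initial-value problem for $\dot x\in\Phi(t,x)$ has a solution on $[0,T]$ [7, Theorem 5.2].

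**(P3)** If $Y\subset\mathbb R^p$ is compact, $g:[0,T]\times Y\to\mathbb R$ is a Carathéodory function and $g(t,\cdot)$ has a zero for a.e. $t$, then a zero can be chosen measurably. This is Filippov's lemma [14, Theorem 2.3.13].

**(P4)** If $i\ge1$, $e\in C^i(I)$ and $|e^{(i)}|\ge\alpha>0$ on the interval $I$, then $|\{t\in I:|e(t)|\le\delta\}|\le c(\delta/\alpha)^{1/i}$, where $c$ depends only on $i$ [5].

The following lemma provides an interval-valued map which, along every curve of a compact family, selects only zeros of a given scalar function. The construction is Maxwell's equal-area rule with a time-dependent weight.

**Lemma 2.1.** *Let $h:[0,T]\times\mathbb B\times[-R,R]\to\mathbb R$ be a bounded Carathéodory function with $h(t,\xi,-R)<0<h(t,\xi,R)$, and let $\mathcal K\subset C([0,T],\mathbb B)$ be compact. There exist non-empty compact intervals $Z(t,\xi)\subset[-R,R]$, upper semicontinuous in $\xi$ and admitting measurable selections in $t$, with the following properties.*

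**(1)** *For every $\xi\in\mathcal K$, the function $h(t,\xi(t),\cdot)$ vanishes on $Z(t,\xi(t))$ for a.e. $t$.*

**(2)** *If $p=1$ and $h$ is strictly decreasing in $\xi$, then $(\xi-\xi')(\theta-\theta')\ge0$ whenever $\theta\in Z(t,\xi)$ and $\theta'\in Z(t,\xi')$.*

*Proof.* For $|\alpha|<1$, set

$$
J(t,\xi,\alpha,\theta):=\int_{-R}^\theta(h+\alpha|h|)(t,\xi,s)\,{\rm d}s,\qquad J_0(t,\xi,\alpha):=\min_{|\theta|\le R}J(t,\xi,\alpha,\theta).
$$

Let $Z_\alpha(t,\xi)$ be the convex hull of the set of minimisers. The minimisers are interior points of $[-R,R]$, and hence are zeros of $h$. The Carathéodory function $J_0$ is non-decreasing and Lipschitz in $\alpha$, with constant $L:=2R\sup|h|$.

For $|\alpha|\le1/2$ and $0<\rho<1/2$, put

$$
\Delta_\rho(t,\xi,\alpha):=\rho^{-1}\big(2J_0(t,\xi,\alpha)-J_0(t,\xi,\alpha+\rho)-J_0(t,\xi,\alpha-\rho)\big).
$$

Testing the minimum at $\alpha+\rho$ with the left endpoint of $Z_\alpha$, and the minimum at $\alpha-\rho$ with the right endpoint, gives

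$$
\int_{Z_\alpha(t,\xi)}|h(t,\xi,s)|\,{\rm d}s\le\Delta_\rho(t,\xi,\alpha).\tag{2.1}
$$

By telescoping, the integral of $\Delta_\rho(t,\xi,\cdot)$ over any subinterval of $[-1/2,1/2]$ is at most $L\rho$.

Let $X$ be the complete space of measurable functions $\alpha:[0,T]\to[-1/2,1/2]$ with the $L^1$ metric. The functional

$$
\Psi_\rho(\alpha):=\max_{\xi\in\mathcal K}\int_0^T\Delta_\rho(t,\xi(t),\alpha(t))\,{\rm d}t
$$

is continuous on $X$, so $X_\varepsilon:=\{\alpha:\inf_\rho\Psi_\rho(\alpha)<\varepsilon\}$ is open.

To see that $X_\varepsilon$ is dense, let $\alpha\in X$ and $0<\delta<1$. Put $\alpha_N(t):=(1-\delta)\alpha(t)+\delta(Nt-\lfloor Nt\rfloor-1/2)$. Periodic averaging gives

$$
\lim_{N\to\infty}\int_0^T\Delta_\rho(t,\xi(t),\alpha_N(t))\,{\rm d}t
=\int_0^T\!\!\int_{-1/2}^{1/2}\Delta_\rho\big(t,\xi(t),(1-\delta)\alpha(t)+\delta s\big)\,{\rm d}s\,{\rm d}t\le\frac{TL\rho}{\delta}.
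$$

The integrals on the left are equicontinuous in $\xi$, so the convergence is uniform on $\mathcal K$. Choosing $\rho$ small and then $N$ large, we obtain $\alpha_N\in X_\varepsilon$ within distance $\delta T$ of $\alpha$.

By Baire's theorem, some $\alpha$ lies in every $X_\varepsilon$. Define $Z(t,\xi):=Z_{\alpha(t)}(t,\xi)$. Upper semicontinuity follows from continuity of $J$, and (P3) supplies measurable selections. Statement (1) follows from (2.1), since the endpoints of $Z$ are zeros of $h$.

In the situation of (2), let $\xi<\xi'$. Then $J(t,\xi,\alpha,\cdot)-J(t,\xi',\alpha,\cdot)$ is strictly increasing. Hence no minimiser for $\xi$ exceeds a minimiser for $\xi'$. $\square$

When applying (P2), we extend $Z(t,\cdot)$ to $\mathbb R^p$ by composing it with the projection onto $\mathbb B$.

## 3 The Peano property: definitions and an example

A *solution* of (1.1) is a pair $(x,y)$, defined on some interval $[t_0,\tau)$ with $\tau>t_0$, which satisfies (1.1) almost everywhere. We require $x$ to be locally absolutely continuous, and $y$ and $f(\cdot,y(\cdot))$ to be locally integrable. In the language of [9], $(v,x,y)$ is a pre-trajectory.

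The system $S:=(A,B,C,D)$ has the *Peano property* if (1.1) has a solution for every bounded Carathéodory function $f$ and all $v$, $t_0$ and $x^0$. By [9, Propositions 3.1 and 3.2], these solutions then extend to $[t_0,\infty)$.

Let $(\bar x,w)$ be the solution of (1.1) with $f=0$. Subtract it from $(x,y)$, replace $f(t,\xi)$ by $f(t,\xi+w(t))$, and shift time. This transforms (1.1) into

$$
\dot x=Ax+Bf(t,y),\qquad y=Cx+Df(t,y),\qquad x(0)=0.\tag{3.1}
$$

Thus it is enough to study (3.1), and the Peano property does not depend on $B_{\rm e}$ or $D_{\rm e}$.

Write $\mathbf H(s):=C(sI-A)^{-1}B=\sum_{j\ge1}M_js^{-j}$ and $\mathbf G:=D+\mathbf H$. By the Cayley–Hamilton theorem, $m_*$ is the codimension of $\{b\in\mathbb R^m:\mathbf Hb=0\}$, and $p_*$ is the maximal number of rows of $\mathbf G$ which are linearly independent over $\mathbb R$. If $p_*=1$, then the output of (3.1) is confined to a line, and the problem reduces to one with $p=1$.

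Existence can fail even for the standard saturation.

**Example 3.1.** Let $f(\xi)=(\operatorname{sat}_1\xi_1,\operatorname{sat}_1\xi_2)^\top$, $B_{\rm e}=0$ and

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
B=\begin{pmatrix}-1&1\\-1&0\end{pmatrix},\quad
C=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
D=\begin{pmatrix}1&0\\2&0\end{pmatrix},\quad
D_{\rm e}=\begin{pmatrix}0\\1\end{pmatrix}.
$$

Let $v:\mathbb R_+\to\{-1,1\}$ take each value on a set of positive measure in every non-degenerate interval. Suppose that there is a solution with $x(0)=0$, and put $u:=\operatorname{sat}_1y_1$. Then $u=\operatorname{sgn}x_1$ wherever $x_1\ne0$, and

$$
\dot x_1=x_2+v(1-|u|),\qquad\dot x_2=-u.
$$

By (P1), $\dot x_1$ equals $x_2$ or $0$ almost everywhere. On an interval where $x_2\ne0$, the function $x_1$ is therefore monotone, and its zero set is an interval. On that zero set $v=-\operatorname{sgn}x_2$ almost everywhere, so the set contains at most one point.

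Hence $\{x_1=0\ne x_2\}$ is a null set. It follows that $|x_1|+x_2^2/2$ has zero derivative almost everywhere, so $x=0$. The two equations now give $|u|=1$ and $u=0$, a contradiction. $\Diamond$

## 4 The Peano property: main results

**Theorem 4.1.** *Assume that $p_*\ge2$. Then $S$ has the Peano property if, and only if, $D=0$ or $m_*\le1$. Sufficiency holds without the assumption on $p_*$.*

The case $D=0$ is classical. The rest follows from Theorems 4.2 and 4.4 below. The criterion applies, in particular, whenever $\mathbf G$ has full column rank, since then $p_*\ge2$ or $m=1$.

### 4.1 Existence when $m_*\le1$

We allow unbounded nonlinearities, subject to the following assumptions.

**(H1)** For every compact $Y\subset\mathbb R^p$, there exists $\varphi\in L^1_{\rm loc}(\mathbb R_+,\mathbb R_+)$ such that $\|f(t,\xi)\|\le\varphi(t)$ for all $t\ge0$ and $\xi\in Y$.

**(H2)** $\|F_t(\xi)\|\to\infty$ as $\|\xi\|\to\infty$, locally uniformly in $t$.

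**(H3)** For every $t\ge0$, the proper map $F_t$ has non-zero Brouwer degree.

All three hold for bounded $f$, with degree one. They are preserved by the reduction to (3.1).

**Theorem 4.2.** *If $m_*\le1$ and* (H1)–(H3) *hold, then (1.1) has a solution for all $v$, $t_0$ and $x^0$.*

A proper continuous surjection of $\mathbb R$ has degree $\pm1$. For scalar systems, we can therefore omit the convexity assumption from the existence statement of [9, Theorem 4.10].

**Corollary 4.3.** *Let $m=p=1$. If* (H1) *and* (H2) *hold and every $F_t$ is surjective, then (1.1) has a solution for all $v$, $t_0$ and $x^0$.*

*Proof of Theorem 4.2.* We solve (3.1). As $m_*\le1$, there exist $b\in\mathbb R^m$ and a row vector $\mu$ with $\mathbf H=\mathbf Hb\mu$.

Choose a closed ball $Y\subset\mathbb R^p$ such that $\|F_t\|>1$ outside the interior of $Y$ for all $t\in[0,1]$. Choose an integrable $\varphi\ge1$ such that $g_t(y):=\mu f(t,y)/\varphi(t)$ satisfies $|g_t|\le1$ on $Y$. For $\xi\in\mathbb B$ and $|\theta|\le2$, set

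$$
\delta(t,\xi,\theta):=\min_{y\in Y}\big(\|F_t(y)-\xi\|+|g_t(y)-\theta|\big).
$$

By (H3), $F_t(Y)\supset\mathbb B$, so $\delta\le3$. Where $\delta>0$, the degree

$$
\deg\big(F_t,\{y\in\operatorname{int}Y:g_t(y)<\theta\},\xi\big)\tag{4.1}
$$

is defined. Put $h:=-\delta$ where (4.1) is zero, and $h:=\delta$ elsewhere.

Where $\delta>0$, the approximate solutions of $F_t(y)=\xi$ have $|g_t(y)-\theta|$ bounded away from zero. By excision and homotopy invariance, (4.1) is therefore locally constant in $(F_t|_Y,g_t|_Y,\xi,\theta)$, where the functions carry the uniform norm. Thus $h$ depends continuously on this quadruple.

The map $t\mapsto(F_t|_Y,g_t|_Y)$ is measurable into the separable space $C(Y,\mathbb R^{p+1})$, so $h$ is a bounded Carathéodory function. By (H3), $h(t,\xi,-2)<0<h(t,\xi,2)$.

Consider the functions $Cz$, where

$$
\dot z=Az+Bb\,\varphi\theta,\qquad z(0)=0,\tag{4.2}
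$$

and $\theta$ is measurable with $|\theta|\le2$. For small $T\le1$, they map $[0,T]$ into $\mathbb B$. Their closure $\mathcal K$ is compact by the Arzelà–Ascoli theorem.

Let $Z$ be given by Lemma 2.1. By (P2), (4.2) has a solution with $\theta(t)\in Z(t,Cz(t))$. Here $\theta$ can be taken measurable: it is determined by $z$ if $Bb\ne0$, and otherwise $z=0$.

By statement (1) of Lemma 2.1, $\delta(t,Cz(t),\theta(t))=0$ for a.e. $t$. So (P3) gives a measurable $y:[0,T]\to Y$ with

$$
F_t(y(t))=Cz(t),\qquad\mu f(t,y(t))=\varphi(t)\theta(t)\qquad\text{for a.e. }t.
$$

Define $x$ by $\dot x=Ax+Bf(t,y)$ and $x(0)=0$. Since $\mathbf H=\mathbf Hb\mu$, we have $Cx=Cz$, and $(x,y)$ solves (3.1). $\square$

### 4.2 Non-existence when $D\ne0$, $m_*\ge2$ and $p_*\ge2$

**Theorem 4.4.** *Assume that $D\ne0$, $m_*\ge2$ and $p_*\ge2$. Let $\varepsilon>0$ and $x^0\in\mathbb R^n$. There exists a continuous $f:\mathbb R_+\times\mathbb R^p\to\mathbb R^m$ with $\sup\|f\|\le\varepsilon$ such that (1.1), with $v=0$ and $t_0=0$, has no solution. If $Cx^0\ne0$, then $f$ can be chosen to satisfy also $\|f(t,\xi)\|\le\varepsilon\|\xi\|$ for all $(t,\xi)$.*

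**Remark 4.5.** Such an $f$ meets every hypothesis of [9, Theorem 4.10] except convexity, so convexity cannot simply be omitted for any of these systems. Nor can existence be deduced for them from a small-gain sector condition, however restrictive. $\Diamond$

The idea is to use the feedthrough to create an ideal relay. A second output $\eta$ controls a dither signal, which averages the relay out unless $\eta=0$. A second input acts while the relay slides and prevents $\eta$ from remaining zero. A solution can then neither stay at $\eta=0$ nor leave it.

The next lemma, proved in the Appendix, supplies the dither. Averaging a nonlinearity by dither is a classical idea [16]. Our cells with transversally crossed boundaries are modelled on Bressan's directionally continuous selections [3].

**Lemma 4.6.** *There exist $\rho_0\in(0,1/4)$ and a continuous $a:\mathbb R_+\times\mathbb R\to\mathbb R$, with $a(t,0)=0$, such that the following statements hold for all $\rho\in[0,\rho_0]$, all intervals $I\subset[0,1]$ and all $1$-Lipschitz $\eta,\sigma:I\to\mathbb R$ with $|\eta|\le\rho$.*

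**(1)** *There is a set $E$ with $|E|\le\rho^2$ such that, for all $t\in I\setminus E$ with $\eta(t)\ne0$,*

$$
\sigma(t)+a(t,\eta(t))\ne0\qquad\text{and}\qquad|a(t,\eta(t))|\ge1/\big|\ln|\eta(t)|\big|.
$$

**(2)** $\big|\int_I\operatorname{sgn}a(t,\eta(t))\,{\rm d}t\big|\le\rho^2$.

*Proof of Theorem 4.4.* We first treat $x^0=0$.

*Step 1: choice of directions.* There exist $b\in\mathbb R^m$ and a row vector $\ell$ with

$$
d:=Db\ne0,\qquad\ell d=0,\qquad\ell\mathbf H\ne0.
$$

Otherwise, the non-zero space spanned by the columns of the $M_j$ would equal every one-dimensional subspace of $\operatorname{im}D$, giving $p_*=1$.

Let $r$ be the least index with $\mu:=\ell M_r\ne0$. As $m_*\ge2$, there exists $b_2\in\ker\mu$ with $\mathbf Hb_2\ne0$. Choose a row vector $\pi$ with $\pi d=1$ and $\pi\mathbf Hb_2\ne0$. Choose $b_0$ such that $b_1:=b+b_0$ satisfies $\mu b_1\ne0$. Taking $b_0$ and $b_2$ small and rescaling $\ell$, we arrange that

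$$
|\pi Db_0|+|\pi Db_2|<1,\qquad\mu b_1=1.\tag{4.3}
$$

Let $\tilde{\mathbf H}$ be the transfer function of $(\tilde A,B,C)$, where $\tilde A:=A+Bb_0\pi C$. For $j=1,2$, put $h_{1j}:=\ell\tilde{\mathbf H}b_j$ and $h_{2j}:=\pi\tilde{\mathbf H}b_j$. The identity $\tilde{\mathbf H}=\mathbf H+\mathbf Hb_0\pi\tilde{\mathbf H}$ gives

$$
h_{11}=s^{-r}+O(s^{-r-1}),\qquad h_{12}=O(s^{-r-1}),\qquad h_{22}=\frac{\pi\mathbf Hb_2}{1-\pi\mathbf Hb_0}\ne0.
$$

Let $k_1$ and $k_2$ be the impulse responses of the strictly proper functions $h_{12}/h_{11}$ and $h_{22}-h_{21}h_{12}/h_{11}$. They are analytic and not both identically zero. Replacing $b_2$ by $-b_2$ if necessary, we assume that $k_1\ge0$ on some interval $[0,\tau]$.

*Step 2: the nonlinearity.* Fix $\kappa\in(0,1]$ and set

$$
\gamma(t):=\kappa\operatorname{dist}\big(t,\{1/j:j\in\mathbb N\}\cup[1,\infty)\big),\qquad
g(t,s):=\operatorname{sat}_\kappa(s)\,b_0+(\gamma(t)-|s|)_+\,b_2.
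$$

Consider the equation $y=z+Dg(t,\pi z)$. Applying $\pi$ and using (4.3), we obtain a contractive fixed point equation for $\pi z$. Hence there is a unique solution $z=z(t,y)$, and it is continuous. Define

$$
f(t,y):=\operatorname{sat}_{\gamma(t)}\big(\pi z+a(t,\ell z)\big)\,b+g(t,\pi z).
$$

Then $f$ is continuous and $\sup\|f\|\le\kappa(\|b\|+\|b_0\|+\|b_2\|)$.

*Step 3: equations for a hypothetical solution.* Suppose that $(x,y)$ solves (3.1) on $[0,\tau]$. We shall decrease $\tau\le1$ finitely many times, which does not affect the constants $c$. Set

$$
\sigma:=\pi Cx,\quad\eta:=\ell Cx,\quad u_1:=\operatorname{sat}_\gamma(\pi z+a(t,\ell z)),\quad u_2:=(\gamma-|\pi z|)_+.
$$

The output equation reads $z=Cx+u_1d$, so $\pi z=\sigma+u_1$ and $\ell z=\eta$. In particular, $u_1=\operatorname{sat}_\gamma(u_1+\sigma+a(t,\eta))$. Thus $|u_1|\le\gamma$, $0\le u_2\le\gamma$, and

$$
\sigma+a(t,\eta)\ne0\quad\Longrightarrow\quad u_1=\gamma\operatorname{sgn}(\sigma+a(t,\eta))\ \text{ and }\ u_2\le|\sigma|.\tag{4.4}
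$$

For small $\tau$ we have $|\sigma+u_1|\le\kappa$, and therefore

$$
\dot x=\tilde Ax+Bb_1u_1+Bb_2u_2.
$$

Put $\zeta:=\eta^{(r-1)}$, which is absolutely continuous with $\zeta(0)=0$, and define

$$
q:=k_1*u_2\ge0,\qquad\rho(t):=\max_{[0,t]}|\zeta|,\qquad U(t):=\int_0^tu_2.
$$

Extend $u_1$ and $u_2$ by zero. In terms of Laplace transforms,

$$
\hat\zeta=s^{r-1}h_{11}(\hat u_1+\hat q),\qquad\hat\sigma=h_{21}(\hat u_1+\hat q)+\hat k_2\hat u_2.
$$

Both $(s^{r-1}h_{11})^{-1}-s$ and $h_{21}(s^{r-1}h_{11})^{-1}$ are proper. Hence

$$
|\dot\zeta-u_1-q|\le c\rho\quad\text{a.e.},\qquad|\sigma-k_2*u_2|\le c\rho.\tag{4.5}
$$

As $\gamma(0)=0$, we may assume that $\eta$ and $\sigma$ are $1$-Lipschitz and that $\rho\le\rho_0$. Since $|\eta|\le\rho(t)$ on $[0,t]$, Lemma 4.6 applies there with $\rho=\rho(t)$. We also assume that each $k_j$ either vanishes identically or has no zero in $(0,\tau]$.

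*Step 4: a bound for $\sigma$.* Suppose that $(\sigma,\eta)\ne(0,0)$ throughout $(t',t]$. By Lemma 4.6 and (4.4), $u_2\le|\sigma|$ on this interval, except on a set of measure at most $\rho(t)^2$. By (4.5), $|\sigma|\le c(\rho+U)$. Thus

$$
U(t)\le U(t')+\rho(t)^2+c\tau\big(\rho(t)+U(t)\big).
$$

For small $\tau$, this gives

$$
U(t)\le2U(t')+c\rho(t).\tag{4.6}
$$

We claim that, for some $\nu\in\mathbb N$,

$$
|\sigma|\le c\rho^{1/\nu}\quad\text{on }[0,\tau].\tag{4.7}
$$

If $k_2\equiv0$, this follows from (4.5). Otherwise, $|k_2(s)|\ge s^{\nu-1}/c$ on $(0,\tau]$ for some $\nu$. As $0\le u_2\le1$, it follows that $|k_2*u_2|\ge U^\nu/c$. Let $t'$ be the last zero of $\sigma$ in $[0,t]$. Then (4.5) gives $U(t')\le c\rho(t)^{1/\nu}$, and (4.6) gives the same bound for $U(t)$. This proves (4.7).

*Step 5: $\rho(t)>0$ for every $t>0$.* Suppose that $\rho(t)=0$. On $[0,t]$, (4.7) and (4.5) give $\sigma=0$, $u_1=-q$ and $k_2*u_2=0$. Hence $u_2=\gamma-q$ almost everywhere on $[0,t]$.

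If $k_2\not\equiv0$, then $u_2=0$ almost everywhere on $[0,t]$. If $k_2\equiv0$, then $k_1>0$ on $(0,\tau]$. In that case, continuity gives $0\le q\le\gamma$, so $q(1/j)=0$ for large $j$, and $u_2=0$ almost everywhere on $[0,1/j]$.

In both cases $u_2$, and hence $q$ and $\gamma$, vanish on an initial interval. This contradicts the definition of $\gamma$.

*Step 6: the contradiction.* Fix $t\in(0,\tau]$ and write $\rho=\rho(t)$. Let $I=[t_1,t_2]\subset[0,t]$ be an interval on which $|\zeta|\ge\rho/4$.

The subset of $I$ on which $|\eta|\le\rho^{2r}$ is empty if $r=1$. If $r\ge2$, then by (P4) its measure is at most $c\rho^{(2r-1)/(r-1)}\le c\rho^2$. Outside this subset and the set $E$ of Lemma 4.6, we have

$$
|a(\cdot,\eta)|\ge\frac1{2r|\ln\rho|}>|\sigma|,
$$

by (4.7), provided that $\tau$ is small.

So (4.4) gives $u_1=\gamma\operatorname{sgn}a(\cdot,\eta)$ on $I$, except on a set of measure at most $c\rho^2$. As $\gamma$ is Lipschitz, statement (2) of Lemma 4.6 and integration by parts yield $|\int_Iu_1|\le c\rho^2$. By (4.5), for small $\tau$,

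$$
\Big|\zeta(t_2)-\zeta(t_1)-\int_Iq\Big|\le c\rho^2+c\tau\rho\le\rho/8.\tag{4.8}
$$

Since $q\ge0$, the function $\zeta$ cannot fall by more than $\rho/8$ on such an interval. It therefore does not reach $-\rho$ on $[0,t]$. So it reaches $\rho$, and it remains positive from then until time $t$. As $t$ was arbitrary, $\zeta>0$, and hence $\eta>0$, on $(0,\tau]$.

We may now take $t'=0$ in (4.6), which shows that $q\le cU\le c\rho$ on $[0,t]$. Apply (4.8) to an interval on which $\zeta$ passes from $\rho/4$ to $\rho$ without falling below $\rho/4$. We obtain $3\rho/4\le\rho/8+c\tau\rho$, which is false for small $\tau$.

*Step 7: general $x^0$.* By Section 3, the nonlinearity $f(t,\xi-Ce^{At}x^0)$ admits no solution starting at $x^0$. It is bounded by $\varepsilon$ if $\kappa$ is small.

If $Cx^0\ne0$, multiply it by $\min\{1,2\|\xi\|/\|Cx^0\|\}$. For small $\kappa$, the product satisfies the sector bound. Moreover, any solution has $\|y\|\ge\|Cx^0\|/2$ on an initial interval. The extra factor equals one there, so again no solution exists. $\square$

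## 5 Single-output systems

The assumption $p_*\ge2$ cannot be removed from Theorem 4.1.

**Theorem 5.1.** *Let $p=1$ and $D\ne0$.*

**(1)** *Assume that $M_j=0$ for $j<r$ and that $M_r=\lambda D$ with $\lambda\ne0$. If $r$ is odd, or if $r$ is even and $(-1)^{r/2}\lambda<0$, then $S$ has the Peano property.*

**(2)** *If $m_*\ge2$ and there exists $b\in\mathbb R^m$ with $M_1b=0$ and $(Db)(M_2b)<0$, then $S$ does not have the Peano property.*

Statement (2) applies whenever $D$, $M_1$ and $M_2$ are linearly independent. Two non-zero linear functionals take opposite signs somewhere unless one is a positive multiple of the other, so we also obtain the following corollary.

**Corollary 5.2.** *Let $p=1$, $D\ne0$, $m_*\ge2$ and $CB=0\ne CAB$. Then $S$ has the Peano property if, and only if, $CAB$ is a positive multiple of $D$.*

**Example 5.3.** Let $\mathbf G(s)=(1+\lambda s^{-r},\,s^{-r-1})$ with $\lambda\ne0$, so that $m_*=2$. For odd $r$, the Peano property holds for either sign of $\lambda$. For $r=2$, it holds exactly when $\lambda>0$. $\Diamond$

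Statement (1) rests on a compactness lemma, proved in the Appendix, which excludes persistent small oscillations. For $r=1$, it is close to the strong convergence argument of [4]. The link between relative degree and fast relay oscillations goes back to Anosov [1]; see also [10, 11].

**Lemma 5.4.** *Let $r$ and $\lambda\ne0$ satisfy the parity and sign condition of Theorem 5.1 (1). Let $(e_j)$ be bounded in $W^{r,\infty}(0,T)$, with $e_j\to0$ in $C^{r-1}[0,T]$. Suppose that*

$$
(\operatorname{sgn}\lambda)\,e_je_j^{(r)}\ge-\rho_j|e_j|\quad\text{a.e.},
$$

*where the constants $\rho_j\ge0$ tend to zero. Then $e_j^{(r)}\to0$ in $L^1(0,T)$.*

*Proof of Theorem 5.1.* **(1)** Let $f$ be bounded. Put $R:=\sup|Df|+2$ and $h(t,\xi,\theta):=F_t(\theta)-\xi$. For $j\in\mathbb N$, consider

$$
\xi_j^{(r)}(t)=\lambda\big(y_j(t)-\xi_j(t)\big)+CA^rx_j(t-1/j),\qquad\dot x_j=Ax_j+Bf(t,y_j),\tag{5.1}
$$

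with zero initial data and $x_j=0$ for $t\le0$.

If $|y_j|\le R$, then $x_j,\xi_j,\dots,\xi_j^{(r-1)}$ have a Lipschitz constant $L\ge1$ on $[0,1]$ which is independent of $j$ and $y_j$. Let $T:=1/L$, let $\mathcal K$ consist of the $L$-Lipschitz maps $[0,T]\to[-1,1]$, and take $Z$ from Lemma 2.1. Applying (P2) on successive intervals of length $1/j$, we solve (5.1) with $y_j(t)\in Z(t,\xi_j(t))$.

Along a subsequence, $x_j\to x$ uniformly, $\xi_j\to\xi$ in $C^{r-1}$, and $y_j\to y$ weak\* in $L^\infty$. In the limit,

$$
\xi^{(r)}=\lambda(y-\xi)+CA^rx.
$$

Since $Z$ is upper semicontinuous and interval-valued, $y(t)\in Z(t,\xi(t))$ almost everywhere. Lemma 2.1 therefore gives

$$
y-Df(t,y)=\xi,\qquad(\xi_j-\xi)(y_j-y)\ge0\qquad\text{a.e.}
$$

The functions $e_j:=\xi_j-\xi$ satisfy $e_j^{(r)}-\lambda(y_j-y)\to0$ in $L^\infty$. So Lemma 5.4 applies, and $y_j\to y$ in $L^1$. Consequently, $\dot x=Ax+Bf(t,y)$.

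Finally, $(Cx)^{(r)}=CA^rx+\lambda Df(t,y)=\xi^{(r)}$. Both functions have zero initial data, so $\xi=Cx$ and $(x,y)$ solves (3.1).

**(2)** Normalise $Db=1$ and write $M_2b=-\lambda$, where $\lambda>0$. As $m_*\ge2$, there exists $b'\in\ker M_2$ with $\mathbf Hb'\ne0$ and $|Db'|<1$.

We shall choose measurable functions $\gamma:\mathbb R_+\to(0,1]$ and $\omega:\mathbb R_+\to\{-1,1\}$. Given these, put $\beta(t,z):=\omega(t)(\gamma(t)-|z|)_+$. Define $z=z(t,y)$ and a bounded Carathéodory function $f$ by

$$
y=z+\beta(t,z)Db',\qquad f(t,y):=\operatorname{sat}_{\gamma(t)}(z)\,b+\beta(t,z)\,b'.
$$

Suppose that (3.1) has a solution. Set $\xi:=Cx$, $\chi:=CAx$, $q:=CA^2x$, $u_1:=\operatorname{sat}_\gamma z$ and $u_2:=\beta(t,z)$. Then $z=\xi+u_1$, so $u_1=\gamma\operatorname{sgn}\xi$ wherever $\xi\ne0$, and

$$
u_2=\omega(\gamma-|u_1|),\qquad\dot\xi=\chi+u_2M_1b',\qquad\dot\chi=q-\lambda u_1.\tag{5.2}
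$$

For $t\le1$, the function $x$ has a Lipschitz constant independent of $\gamma$ and $\omega$.

In both cases below, $\{\xi=0\ne\chi\}$ will be a null set. We first draw a consequence of this. Let $I\subset[0,1]$ be an interval on which $\gamma$ is constant and $|q|\le\lambda\gamma/2$. On $I$, the function $V:=\chi^2/2+\lambda\gamma|\xi|-q\xi$ is comparable to $P:=\chi^2+|\xi|$, and $\dot V=-\dot q\,\xi$ almost everywhere. Gronwall's lemma, applied in both time directions, gives

$$
P(t')\le c(\gamma)P(t'')\qquad\forall\,t',t''\in\bar I.\tag{5.3}
$$

*Case 1: $M_1b'\ne0$.* Take $\gamma=1$, and let $\omega$ be the function $v$ of Example 3.1. The monotonicity argument in that example shows that $\{\xi=0\ne\chi\}$ is null. By (5.3), $\xi=\chi=0$ on an initial interval. There, (5.2) gives $u_2=0$, $|u_1|=1$ and $|q|=\lambda$, contradicting $q(0)=0$.

*Case 2: $M_1b'=0$.* Now $\dot\xi=\chi$, so $\{\xi=0\ne\chi\}$ is null by (P1). Let $\nu\ge3$ be the least index with $M_\nu b'\ne0$. Changing the sign of $b'$ if necessary, assume that $M_\nu b'>0$.

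Take $\omega=1$. We shall choose times $t_1=1/4$ and $0<t_{j+1}\le t_j^\nu$. Set $\gamma:=t_j^\nu$ on each $[t_j/2,t_j)$, and $\gamma:=1$ elsewhere.

We claim that there exists $c_j\ge1$, determined by $t_j$, such that

$$
P(t_{j+1})>0\quad\Longrightarrow\quad0<P(t_j)\le c_jP(t_{j+1}),\tag{5.4}
$$

provided that $t_{j+1}$ is below a threshold determined by $t_j$.

Indeed, starting from $t_{j+1}$, and for as long as $|q|\le\lambda t_j^\nu/2$ and $t\le t_j$, (5.3) gives

$$
0<P\le c_jP(t_{j+1})\le c\,c_jt_{j+1}.
$$

During this time $\xi\ne0$, and hence $u_2=0$, almost everywhere. Thus $\dot x=Ax+Bb(q-\dot\chi)/\lambda$, and Gronwall's lemma yields $\|x\|\le c(t_{j+1}+\max|\chi|)$. If $t_{j+1}$ is small, the bound on $|q|$ therefore remains strict up to $t_j$. This proves (5.4).

Choose the $t_j$ recursively so that (5.4) holds and $t_{j+1}\le(jc_1\cdots c_j)^{-1}$. These choices do not depend on the solution.

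Next, let $j$ be large and suppose that $P(t_{j+1})=0$. By (5.3), $P=0$ on $[t_{j+1},t_j/2]$. On that interval $u_1=q/\lambda$ and $u_2\ge1/2$. Write $q=k_1*u_1+k_2*u_2$, where now

$$
k_1(t):=CA^2e^{At}Bb,\qquad k_2(t):=CA^2e^{At}Bb'\sim\frac{M_\nu b'}{(\nu-3)!}\,t^{\nu-3}\quad(t\downarrow0).
$$

On $[0,t_j]$, we have

$$
|k_1*u_1|\le c\big(t_j^\nu+t_j\max_{[0,t_j]}|q|\big),\qquad|k_2*u_2|\le ct_j^{\nu-2}.
$$

Hence $|q|\le ct_j^{\nu-2}$ and $|k_1*u_1|\le ct_j^{\nu-1}$ there. Since $u_2\ge0$ everywhere and $u_2\ge1/2$ on $[t_j/4,t_j/2]$, we also have $k_2*u_2\ge t_j^{\nu-2}/c$ on $[t_j/2,t_j]$. Therefore $\dot\chi\ge q-\lambda t_j^\nu>0$ on that interval, and $P(t_j)>0$.

Together with (5.4), this shows that $P(t_j)>0$ for all $j\ge J$, for some $J$. Iterating (5.4) now gives

$$
0<P(t_J)\le c_J\cdots c_jP(t_{j+1})\le c/j\qquad\forall\,j\ge J,
$$

which is impossible. $\square$

**Remark 5.5.** We do not classify the single-output systems with $D\ne0$ and $m_*\ge2$ which lie outside Theorem 5.1. We also do not know whether the criterion of Theorem 4.1 remains necessary when only time-independent nonlinearities, with arbitrary output disturbances, are admitted. $\Diamond$

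## A Appendix

### A.1 Proof of Lemma 4.6

For $j\ge1$, let $\theta_j$ be a triangular wave with slopes $\pm2$, oscillating between $2^{-j}$ and $\frac32\,2^{-j}$. Then $\theta_{j+1}<\theta_j$, and $\theta_j$ has at most $c2^j$ linear pieces on $[0,1]$.

Choose a continuous piecewise linear function $a_j$, all of whose slopes have modulus greater than one, such that

$$
a_j(t+16^{-j})=-a_j(t),\qquad|a_j|\le8/j,\qquad\big|\{t\in[0,1]:|a_j(t)|<4/j\}\big|\le8^{-j}.
$$

For example, interpolate the values $0$, $4/j$, $8/j$ at the times $0$, $128^{-j}/2$, $16^{-j}/2$, reflect about the last of these times, and extend antiperiodically. Define

$$
\psi_j(t,\eta):=\min\Big\{1,\ 16^j\big(\min\{\theta_j(t)-|\eta|,\ |\eta|-\theta_{j+1}(t)\}\big)_+\Big\},\qquad
a(t,\eta):=\sum_{j\ge1}\psi_j(t,\eta)a_j(t).
$$

At most one term is non-zero at each point, and $|a_j|\le8/j$. Hence $a$ is continuous, and clearly $a(t,0)=0$.

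Let $\eta$ and $\sigma$ be as in the lemma. On each linear piece of $\theta_j$, the function $|\eta|-\theta_j$ is monotone, with slope of modulus at least one. It follows that

$$
I_j:=\{t\in I:\theta_{j+1}(t)<|\eta(t)|<\theta_j(t)\}
$$

is a union of at most $c2^j$ intervals. It also follows that $\psi_j(t,\eta(t))=1$ on $I_j$, except on a set of measure at most $c2^j16^{-j}=c8^{-j}$. The sets $I_j$ cover $\{\eta\ne0\}$ up to a countable set, and $I_j$ is empty unless $2^{-j-1}<\rho$.

On $I_j$ we have $|\ln|\eta||\ge j/4$. The function $\sigma+a_j$ has finitely many zeros, being strictly monotone on each linear piece of $a_j$. So the two assertions in (1) hold on $I_j$ outside a set of measure at most $c8^{-j}$. By antiperiodicity,

$$
\Big|\int_{I_j}\operatorname{sgn}a(t,\eta(t))\,{\rm d}t\Big|=\Big|\int_{I_j}\operatorname{sgn}a_j(t)\,{\rm d}t\Big|\le c2^j16^{-j}=c8^{-j}.
$$

Summing over those $j$ with $2^{-j-1}<\rho$ gives the bound $c\rho^3$ in both statements. This is at most $\rho^2$ if $\rho_0$ is small. $\square$

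### A.2 Proof of Lemma 5.4

We omit the index $j$ and normalise so that $|e^{(r)}|\le1$. Set

$$
N:=\max_{0\le i<r}|e^{(i)}|^{1/(r-i)}.
$$

Differentiating a term which attains the maximum shows that $N$ is $1$-Lipschitz. Moreover, $N\to0$ uniformly as $j\to\infty$.

With $\nu:=\lfloor r/2\rfloor$, consider the classical quadratic form

$$
W:=(\operatorname{sgn}\lambda)\Big(\sum_{i=0}^{\nu-1}(-1)^ie^{(i)}e^{(r-1-i)}+(r-2\nu)\frac{(-1)^\nu}{2}\big(e^{(\nu)}\big)^2\Big).
$$

For odd $r$, $\dot W=(\operatorname{sgn}\lambda)ee^{(r)}$. For even $r$, the sign condition gives $\dot W=(\operatorname{sgn}\lambda)ee^{(r)}+(e^{(\nu)})^2$. In either case,

$$
\dot W\ge|ee^{(r)}|-2\rho|e|,\qquad|W|\le cN^{r+1},\qquad|\dot W|\le cN^r.
$$

For $0<\varepsilon\le1$, put

$$
Q:=\big(W^2+(\varepsilon N)^{2r+2}\big)^{1/(2r+2)},\qquad V:=W/Q^r,
$$

with $V:=0$ where $N=0$. Then $\varepsilon N\le Q\le cN$ and $|V|\le Q$. Where $N>0$, direct differentiation gives

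$$
\frac{Q^{-r}}{r+1}\le\frac{\partial V}{\partial W}\le Q^{-r},\qquad\Big|\frac{\partial V}{\partial N}\Big|\le r\varepsilon.
$$

Thus $V$ is Lipschitz in $t$ and, almost everywhere on $\{N>0\}$,

$$
\dot V\ge\frac{|ee^{(r)}|}{cN^r}-2\rho\varepsilon^{-r}-r\varepsilon,
$$

with $c$ independent of $\varepsilon$ and $j$. Integrating, and letting first $j\to\infty$ and then $\varepsilon\to0$, we obtain

$$
\int_{\{N>0\}}\frac{|ee^{(r)}|}{N^r}\,{\rm d}t\to0\qquad\text{as }j\to\infty.\tag{A.1}
$$

For $0<\delta<2^{-r-1}$, let $E_\delta:=\{t:|e(t)|<\delta N(t)^r\}$. Take $t$ with $\alpha:=N(t)>0$, and an index $i$ with $|e^{(i)}(t)|=\alpha^{r-i}$. On the interval

$$
I_t:=\{t'\in[0,T]:|t'-t|<2^{-r}\alpha\},
$$

we have $N\le2\alpha$, so $|e^{(i+1)}|\le(2\alpha)^{r-i-1}$ and $|e^{(i)}|\ge\alpha^{r-i}/2$.

If $i=0$, then $E_\delta\cap I_t$ is empty. Otherwise, for large $j$, (P4) gives

$$
|E_\delta\cap I_t|\le c\delta^{1/i}\alpha\le c\delta^{1/r}|I_t|.
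$$

Every compact subset of $\{N>0\}$ has a finite cover by such intervals in which no point is covered more than twice. Hence $|E_\delta|\le cT\delta^{1/r}$.

By (P1), $e^{(r)}=0$ almost everywhere on $\{N=0\}$. Consequently,

$$
\int_0^T|e^{(r)}|\,{\rm d}t\le cT\delta^{1/r}+\frac1\delta\int_{\{N>0\}}\frac{|ee^{(r)}|}{N^r}\,{\rm d}t.
$$

The claim follows from (A.1) on letting $j\to\infty$ and then $\delta\to0$. $\square$
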